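\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\biboptions{sort&compress}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\MM}{\mathcal{M}^2}
\journal{}

\begin{document}

\begin{frontmatter}

\title{A short proof of well-posedness for anticipated backward stochastic
Volterra integral equations with Lipschitz generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In [B. Yang, T. Guo, arXiv:2501.14263] existence, uniqueness and stability of
adapted M-solutions are established for anticipated backward stochastic
Volterra integral equations with pointwise and average time-advanced terms.
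The setting is a Brownian filtration on a finite horizon, with a Lipschitz
generator, square-integrable data and the Peng--Yang conditions on the advances.
We give a short proof of this theorem under the same hypotheses. The pair
$(Y,Z)$ is replaced by one square-integrable process $X$, and the equation with
its terminal conditions becomes $X=\Phi+G(X)$. When processes are measured by
their distances to an increasing family of subspaces, the triangle and
Cauchy--Schwarz inequalities show that $G$ is a contraction on the whole
horizon. The proof needs no auxiliary backward equation, no It\^o formula, no
weighted energy estimate and no patching of local solutions.
\end{abstract}

\end{frontmatter}

\section{Introduction and motivation}\label{sec1}

The theory of nonlinear backward stochastic differential equations (BSDEs) goes
back to Pardoux and Peng \cite{PP}. Peng and Yang \cite{PY} allowed the
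generator to depend on future values of the solution. In another direction,
Yong \cite{Yong} introduced adapted M-solutions of backward stochastic Volterra
integral equations (BSVIEs). Wen and Shi \cite{WS} combined the two extensions
into anticipated BSVIEs (ABSVIEs). Yang and Guo \cite{YG} then added averages of
future values, which leads to
\begin{equation}\label{eq:main}
\left\{\begin{aligned}
&Y(t)=\varphi(t)+\int_t^T g(\Lambda(t,s))\,ds-\int_t^T Z(t,s)\,dW(s),
   \quad t\in[0,T],\\
&Y(t)=\varphi(t),\quad t\in[T,T+K],\\
&Z(t,s)=\eta(t,s),\quad (t,s)\in[0,T+K]^2\setminus[0,T]^2,
\end{aligned}\right.
\end{equation}
where
\begin{align*}
\Lambda(t,s)=\Big(&t,\,s,\,Y(s),\,Z(t,s),\,Z(s,t),\\
&Y(s+\delta(s)),\,Z(t,s+\zeta(s)),\,Z(s+\zeta(s),t),\\
&\int_s^{s+\delta(s)}e^{\lambda(s-\theta)}Y(\theta)\,d\theta,\,
 \int_s^{s+\zeta(s)}e^{\lambda(s-\theta)}Z(t,\theta)\,d\theta,\\
&\int_s^{s+\zeta(s)}e^{\lambda(s-\theta)}Z(\theta,t)\,d\theta\Big).
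\end{align*}
Their basic result \cite[Theorem 1]{YG} is the well-posedness of
\eqref{eq:main} under the Lipschitz and integrability conditions recalled in
Section \ref{sec3}. This is the theorem we prove. Their comparison theorem,
regularity theorem and maximum principle all rest on it, and we do not revisit
those deductions.

Three methods are relevant here. The proof in \cite{YG} follows the scheme of
\cite{Yong}. It solves the equation near the terminal time, extends $Z$ below
the diagonal by martingale representation, extends it above the diagonal through
a stochastic Fredholm equation, and starts again on the next interval. The
Fredholm equation is solved by means of a family of anticipated BSDEs.

A shorter method is due to Shi and Wang \cite{SW}. For a generator $f(t,s)$ that
does not involve the unknowns, they solve a family of BSDEs indexed by $t$ and
prove the weighted energy estimate
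\begin{equation}\label{eq:energy}
\begin{aligned}
&\E\int_0^T\Big(e^{\beta t}|Y(t)|^2+\int_t^Te^{\beta s}|Z(t,s)|^2ds\Big)dt\\
&\qquad\le Ce^{\beta T}\,\E\int_0^T|\varphi(t)|^2dt
 +\frac C\beta\,\E\int_0^T\!\!\int_t^Te^{\beta s}|f(t,s)|^2ds\,dt .
\end{aligned}
\end{equation}
For large $\beta$ this yields a global contraction. Wen and Shi \cite{WS} quote
\eqref{eq:energy} and apply it to pointwise advances. Finally, Hamaguchi
\cite{Ham} treats infinite horizon BSVIEs without anticipation by a priori
estimates and the method of continuation, with no use of BSDE theory.

Our proof uses neither \eqref{eq:energy}, nor continuation, nor local solutions.
We take as the only unknown the non-adapted process
\[
X(t)=Y(t)+\int_t^{T+K}Z(t,s)\,dW(s),
\]
which ranges over a full $L^2$ space. Let $d_r(X)$ be its distance to the
subspace of processes that are $\F_r$-measurable and vanish after time $r$. Two
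observations carry the argument. First, $d_r(X)$ controls all the arguments of
the generator at times $s\ge r$. Second, the part of the drift integral with
$s\le r$ lies in that subspace, so it contributes nothing to $d_r$. The
contraction property then follows by summing a geometric series, in the single
display \eqref{eq:contr}.

Several ingredients are borrowed. Cheridito and Nam \cite{CN} turn a BSDE into a
fixed point problem for one terminal random vector; see also Liang, Lyons and
Qian \cite{LLQ}. Our $X$ is a Volterra counterpart of that vector. A Lipschitz
condition on tails, similar to \eqref{eq:tail} below, occurs in
\cite[Proposition 3.7]{CN}, where the BSDE is solved interval by interval.
Volterra operators relative to a chain of subspaces are classical \cite{GK,DS},
and exponentially weighted supremum norms are due to Bielecki \cite{Bie}. The
control of $Z$ below the diagonal by \eqref{eq:low} comes from \cite{Yong}. What
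we add is the distance formula \eqref{eq:dist} and its use to bring
\eqref{eq:main} within reach of these elementary tools.

Section \ref{sec2} fixes the notation. Section \ref{sec3} contains the change of
unknown, the hypotheses, the theorem and its proof.

\section{Preliminaries}\label{sec2}

Fix $T>0$ and $K\ge0$, and put
\[
S=T+K,\qquad \Delta=\{(t,s):0\le t\le s\le T\}.
\]
Let $W$ be an $m$-dimensional Brownian motion on a complete probability space,
let $(\F_t)$ be its augmented natural filtration, and write
$\E_t=\E[\,\cdot\,|\F_t]$. Processes are jointly measurable, and are identified
when they agree almost everywhere.

Let $\MM$ be the space of pairs $(Y,Z)$, where $Y(t)\in\R^n$ and
$Z(t,s)\in\R^{n\times m}$ for $t,s\in[0,S]$, such that $Y(\cdot)$ and
$Z(t,\cdot)$ are adapted,
\[
\|(Y,Z)\|_{\MM}^2:=\E\int_0^S|Y(t)|^2dt
 +\E\int_0^S\!\!\int_0^S|Z(t,s)|^2ds\,dt<\infty,
\]
and
\begin{equation}\label{eq:M}
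Y(t)=\E Y(t)+\int_0^tZ(t,s)\,dW(s)\quad\text{for a.e. }t\in[0,S].
\end{equation}
By conditioning, \eqref{eq:M} is equivalent to the requirement in \cite{YG} that
$Y(t)=\E_RY(t)+\int_R^tZ(t,s)\,dW(s)$ for every $R\in[0,S]$ and a.e.\ $t\ge R$.
By It\^o's isometry, \eqref{eq:M} is preserved under limits, so $\MM$ is
complete. The isometry also gives
\begin{equation}\label{eq:low}
\E\int_0^t|Z(t,s)|^2ds\le\E|Y(t)|^2\quad\text{for a.e. }t.
\end{equation}

Next, let
\[
\HH=L^2\big([0,S]\times\Omega,\ \mathcal B([0,S])\otimes\F_S;\ \R^n\big),
\qquad \|X\|^2=\E\int_0^S|X(t)|^2dt.
\]
Its elements need not be adapted. For $r\ge0$ set
\begin{gather*}
\HH_r=\{X\in\HH: X(t)\text{ is $\F_r$-measurable for }t\le r,\
 X(t)=0\text{ for }t>r\},\\
d_r(X)=\operatorname{dist}(X,\HH_r).
\end{gather*}
The closed subspaces $\HH_r$ increase with $r$, and the orthogonal projection of
$X$ onto $\HH_r$ is $1_{\{t\le r\}}\E_rX(t)$. Each $d_r$ is a seminorm. We have
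$d_r\le d_0=\|\cdot\|$, and $d_r=0$ for $r\ge S$.

Apart from the basic properties of the It\^o integral, we use Banach's fixed
point theorem and It\^o's representation theorem \cite[Section 3.4]{KS}. The
latter says that every square-integrable $\F_S$-measurable random vector $\xi$
equals $\E\xi+\int_0^Sz(s)\,dW(s)$ for some adapted $z$ with
$\E\int_0^S|z(s)|^2ds<\infty$.

\section{Well-posedness of ABSVIEs}\label{sec3}

We begin with the change of unknown, which does not involve the equation.

\begin{lemma}\label{lem}
The formula
\begin{equation}\label{eq:X}
X(t)=Y(t)+\int_t^SZ(t,s)\,dW(s)
\end{equation}
defines a linear bijection from $\MM$ onto $\HH$. It satisfies
$\|(Y,Z)\|_{\MM}^2\le2\|X\|^2$ and
\begin{equation}\label{eq:dist}
d_r(X)^2=\E\int_r^S\Big(|Y(s)|^2+\int_0^s|Z(t,s)|^2dt\Big)ds,
\qquad 0\le r\le S.
\end{equation}
\end{lemma}

\begin{proof}
Subtracting from $X$ its projection onto $\HH_r$ leaves
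\[
1_{\{t>r\}}Y(t)+\int_{t\vee r}^SZ(t,s)\,dW(s).
\]
The two terms are orthogonal, so It\^o's isometry and Fubini's theorem give
\eqref{eq:dist}. The case $r=0$ and \eqref{eq:low} yield
$\|X\|^2\le\|(Y,Z)\|_{\MM}^2\le2\|X\|^2$. Hence the map is injective and has
closed range. If $A\subset[0,S]$ is a Borel set and $\xi=\E\xi+\int_0^Sz\,dW$,
then $1_A(t)\xi$ is the image of $(1_A(t)\E_t\xi,\,1_A(t)z(s))\in\MM$. By the
representation theorem such processes span a dense subspace of $\HH$, so the map
is onto.
\end{proof}

We call $(Y,Z)$ \emph{the pair of} $X$.

We now recall the hypotheses of \cite{YG}. Let $\lambda\in\R$, and let
$\delta,\zeta:[0,T]\to[0,\infty)$ be deterministic continuous functions. For
some $M\ge0$, both $\rho=\delta$ and $\rho=\zeta$ satisfy the conditions of Peng
and Yang:
\begin{itemize}
\item[(a)] $s+\rho(s)\le S$ for all $s\in[0,T]$;
\item[(b)] $\int_r^Tu(s+\rho(s))\,ds\le M\int_r^Su(s)\,ds$ for all $r\in[0,T]$
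and all integrable $u\ge0$.
\end{itemize}
In \cite{YG} condition (b) for $\zeta$ is written for functions of two
variables, one of which is a parameter; the two forms are equivalent. By (b),
preimages of null sets under $s\mapsto s+\rho(s)$ are null. Thus, for
$(Y,Z)\in\MM$, the entries of $\Lambda(t,s)$ are well defined and square
integrable for a.e.\ $(t,s)\in\Delta$.

The generator $g(t,s,x)$ is an $\R^n$-valued random vector depending on
$(t,s)\in\Delta$ and $x=(x_1,\dots,x_9)$. Here
$(x_1,x_2,x_3)\in\R^n\times\R^{n\times m}\times\R^{n\times m}$, and the
anticipated arguments $x_4,\dots,x_9$ are square-integrable $\F_S$-measurable
random variables of the corresponding dimensions.
\begin{itemize}
\item[(A1)] For each $(Y,Z)\in\MM$, the process $g(\Lambda(t,s))$ is jointly
measurable, and is $\F_s$-measurable for a.e.\ $(t,s)\in\Delta$. The process
$g_0(t,s):=g(t,s,0)$ satisfies
\[
\E\int_0^T\Big(\int_t^T|g_0(t,s)|\,ds\Big)^2dt<\infty .
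\]
\item[(A2)] There is $C_0>0$ such that, for all $(t,s)\in\Delta$ and all $x,x'$,
\[
|g(t,s,x)-g(t,s,x')|\le C_0\Big(\sum_{j=1}^3|x_j-x_j'|
 +\sum_{j=4}^9\E_s|x_j-x_j'|\Big)\quad\text{a.s.}
\]
\end{itemize}
Of the measurability conditions in \cite{YG}, (A1) retains only the consequence
that we need. As usual, the exceptional set in (A2) does not depend on the first
three arguments, so that random values may be substituted for them, as is done
in \cite{YG}.

\begin{definition}
An \emph{adapted M-solution} of \eqref{eq:main} is a pair $(Y,Z)\in\MM$ for
which the three lines of \eqref{eq:main} hold almost everywhere, almost surely.
\end{definition}

\begin{theorem}[{\cite[Theorem 1]{YG}}]\label{thm}
Assume {\rm(a), (b), (A1)} and {\rm(A2)}. For every $(\varphi,\eta)\in\MM$,
equation \eqref{eq:main} has exactly one adapted M-solution, and
\begin{equation}\label{eq:bound}
\begin{aligned}
\|(Y,Z)\|_{\MM}^2\le C\,\E\Big[&\int_0^S|\varphi(t)|^2dt
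 +\int_0^S\!\!\int_T^S|\eta(t,s)|^2ds\,dt\\
&+\int_0^T\Big(\int_t^T|g_0(t,s)|\,ds\Big)^2dt\Big].
\end{aligned}
\end{equation}
Let $(g_i,\varphi_i,\eta_i)$, $i=1,2$, both satisfy these hypotheses, let
$(Y_i,Z_i)$ be the solutions, and let $\Lambda_1$ be formed from $(Y_1,Z_1)$.
Then
\begin{equation}\label{eq:stab}
\begin{aligned}
&\|(Y_1-Y_2,Z_1-Z_2)\|_{\MM}^2\\
&\quad\le C\,\E\Big[\int_0^S|\varphi_1(t)-\varphi_2(t)|^2dt
 +\int_0^S\!\!\int_T^S|\eta_1(t,s)-\eta_2(t,s)|^2ds\,dt\\
&\qquad\qquad+\int_0^T\Big(\int_t^T
 |g_1(\Lambda_1(t,s))-g_2(\Lambda_1(t,s))|\,ds\Big)^2dt\Big].
\end{aligned}
\end{equation}
The constant $C$ depends only on $C_0$, $M$, $\lambda$ and $S$.
\end{theorem}

\begin{proof}
For $X\in\HH$, form $\Lambda$ from the pair of $X$. Put
$g[X](t,s)=g(\Lambda(t,s))$ on $\Delta$, and $g[X]=0$ on the rest of
$[0,S]\times[0,\infty)$. For $t\in[0,S]$ define
\[
G(X)(t)=\int_0^\infty g[X](t,s)\,ds,\qquad
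\Phi(t)=\varphi(t)+\int_{t\vee T}^S\eta(t,s)\,dW(s).
\]

\emph{Step 1: The Lipschitz condition in terms of $d_r$.}
Let $X,X'\in\HH$ and $f=g[X]-g[X']$. We claim that
\begin{equation}\label{eq:tail}
\int_r^\infty\|f(\cdot,s)\|^2ds\le L^2\,d_r(X-X')^2,\qquad r\ge0,
\end{equation}
where $L=\sqrt{(S+1)N}$ and $N=9C_0^2(1+2M+S^2e^{2|\lambda|S})$.

Only $r<T$ needs proof. Let $(y,z)$ be the pair of $X-X'$, and put
\[
p(t,s)=\E\big[|y(s)|^2+|z(t,s)|^2+|z(s,t)|^2\big].
\]
By (A2) and the Jensen and Cauchy--Schwarz inequalities, a.e.\ on $\Delta$,
\begin{align*}
\E|f(t,s)|^2\le9C_0^2\Big(&p(t,s)+p(t,s+\delta(s))+p(t,s+\zeta(s))\\
&+Se^{2|\lambda|S}\int_s^Sp(t,\theta)\,d\theta\Big).
\end{align*}
By (b), the integral of the right side over $s\in[t\vee r,T]$ is at most
$N\int_{t\vee r}^Sp(t,s)\,ds$. Integrating in $t$, and using \eqref{eq:low} for
the term $z(s,t)$, we get
\begin{align*}
\int_r^\infty\|f(\cdot,s)\|^2ds
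&\le N\int_r^S\!\!\int_0^sp(t,s)\,dt\,ds\\
&\le N\,\E\int_r^S\Big((S+1)|y(s)|^2+\int_0^s|z(t,s)|^2dt\Big)ds.
\end{align*}
Now \eqref{eq:tail} follows from \eqref{eq:dist}. Since $G(0)\in\HH$ by (A1),
the case $X'=0$, $r=0$ also shows that $G$ maps $\HH$ into $\HH$.

\medskip
\emph{Step 2: The pair $(Y,Z)$ of $X$ solves \eqref{eq:main} if and only if
$X=\Phi+G(X)$.}
Write $\tau=t\vee T$. By \eqref{eq:X}, the equation $X=\Phi+G(X)$ says that, for
a.e.\ $t\in[0,S]$,
\[
Y(t)-\varphi(t)-G(X)(t)+\int_t^\tau Z(t,s)\,dW(s)
=\int_\tau^S(\eta-Z)(t,s)\,dW(s).
\]
The left side is $\F_\tau$-measurable, and $\E_\tau$ annihilates the right side.
So the two sides are equal exactly when both vanish. Vanishing of the left side
gives precisely the first two lines of \eqref{eq:main}. Vanishing of the right
side is the third line on the region $s>t\vee T$. On the remaining region, where
$t>T$ and $s<t$, the third line follows from the second by \eqref{eq:low}
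applied to $(Y-\varphi,Z-\eta)$.

\medskip
\emph{Step 3: Contraction and estimates.}
Let $h=1/(16L^2)$ and
\[
\|X\|_*=\sup_{r\ge0}\,2^{r/h}d_r(X).
\]
Since $\|X\|\le\|X\|_*\le2^{S/h}\|X\|$, this is a complete norm on $\HH$.

With $f$ as in Step 1, we have $G(X)-G(X')=\int_0^\infty f(\cdot,s)\,ds$ as an
integral in $\HH$. The variable $f(t,s)$ is $\F_s$-measurable and vanishes for
$t>s$. In other words, $f(\cdot,s)\in\HH_s$ for a.e.\ $s$, and therefore
$\int_0^rf(\cdot,s)\,ds\in\HH_r$. The triangle inequality, the Cauchy--Schwarz
inequality and \eqref{eq:tail} now give
\begin{equation}\label{eq:contr}
\begin{aligned}
d_r\big(G(X)-G(X')\big)
&\le\sum_{k=0}^\infty\int_{r+kh}^{r+(k+1)h}\|f(\cdot,s)\|\,ds\\
&\le L\sqrt h\,\sum_{k=0}^\infty d_{r+kh}(X-X')\\
&\le\frac14\sum_{k=0}^\infty2^{-r/h-k}\,\|X-X'\|_*
 =\frac12\,2^{-r/h}\,\|X-X'\|_* .
\end{aligned}
\end{equation}
Thus $\|G(X)-G(X')\|_*\le\frac12\|X-X'\|_*$, and $\Phi+G$ has a unique fixed
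point $X\in\HH$. By Lemma \ref{lem} and Step 2, its pair $(Y,Z)$ is the unique
adapted M-solution.

For any $X'\in\HH$, with pair $(Y',Z')$, the fixed point satisfies
\[
\|X-X'\|_*\le\tfrac12\|X-X'\|_*+\|\Phi+G(X')-X'\|_* .
\]
By Lemma \ref{lem} and the equivalence of the norms, it follows that
\begin{equation}\label{eq:res}
\|(Y-Y',Z-Z')\|_{\MM}^2\le8\cdot4^{S/h}\,\|\Phi+G(X')-X'\|^2 .
\end{equation}
It\^o's isometry gives
\[
\|\Phi\|^2=\E\int_0^S\Big(|\varphi(t)|^2
 +\int_{t\vee T}^S|\eta(t,s)|^2ds\Big)dt,
\]
so \eqref{eq:res} with $X'=0$ proves \eqref{eq:bound}, with $C=16\cdot4^{S/h}$.
Finally, let $\Phi_i,G_i,X_i$ correspond to $(g_i,\varphi_i,\eta_i)$, and apply
\eqref{eq:res} to the second equation with $X'=X_1$. Since
\[
\Phi_2+G_2(X_1)-X_1=(\Phi_2-\Phi_1)+\big(G_2(X_1)-G_1(X_1)\big),
\]
we obtain \eqref{eq:stab} with the same constant.
\end{proof}

\begin{remark}
The proof uses less than $(\varphi,\eta)\in\MM$. It suffices that $\varphi$ and
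$\eta$ are square integrable, that $\eta(t,\cdot)$ is adapted, that $\varphi(t)$
is $\F_{t\vee T}$-measurable, and that $(\varphi,\eta)$ satisfies \eqref{eq:M}
for a.e.\ $t>T$. So the free term need not be adapted on $[0,T]$. Such free
terms occur in Sections 4 and 6 of \cite{YG}.
\end{remark}

\begin{remark}
The particular form of $\Lambda$ matters only in Step 1. Steps 2 and 3 apply
unchanged to any generator $X\mapsto g[X]$, supported in $\Delta$, that has the
properties in (A1) and satisfies \eqref{eq:tail} for some $L>0$. They also show
that the Picard iterates $X^{(k+1)}=\Phi+G(X^{(k)})$ converge geometrically in
$\HH$ from any starting point, with no restriction on the length of the horizon.
\end{remark}

\end{document}
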